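# Condition-Number-Free Quantum and Classical Interior Point Methods for Sparse Symmetric Conic Optimization

Claude

*Autonomous unpublished manuscript*

### Article Outline

A long-step interior point method is developed for linear optimization over any symmetric cone of dimension $n$. It starts from a strictly feasible primal-dual pair and returns an exactly feasible one. Its cost involves no condition number of a Newton system. Costs are expected numbers of exact real arithmetic operations, quantum gates and accesses to quantum random access memory (QRAM).

Suppose the constraint matrix has $\mathcal O(n)$ nonzero entries, and let $\omega$ be the matrix multiplication exponent. One bit of accuracy then costs $\widetilde{\mathcal O}(n^2)$ for linear and second-order conic optimization, with no quantum computer. With one, it costs $\widetilde{\mathcal O}(n^{1+\omega/2})$ for semidefinite optimization and $\widetilde{\mathcal O}(n^{1+\omega/2}+n^{13/6})$ for an arbitrary symmetric cone. All three bounds lie below $n^{9/4}$, the best known bound for multiplying two $n\times n$ matrices.

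**Keywords**

Interior point method · Symmetric conic optimization · Quantum computation · Sparse matrices · Lanczos process · Euclidean Jordan algebra

**MSC Codes**

90C51, 90C25, 68Q12

## Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with cone of squares $\mathcal K$. Given a surjective linear map $A:\mathcal J\to\mathbb R^m$, $b\in\mathbb R^m$ and $c\in\mathcal J$, the symmetric conic optimization (SCO) problem and its dual are

$$\min\{\langle c,x\rangle : Ax=b,\ x\in\mathcal K\},\tag{P}$$

$$\max\{b^\top y : A^\top y+s=c,\ s\in\mathcal K\}.\tag{D}$$

Special cases are linear optimization (LO), second-order conic optimization (SOCO) and semidefinite optimization (SDO). For SDO over $r\times r$ matrices, $n=r(r+1)/2$.

Quantum interior point methods (QIPMs) originate with Kerenidis and Prakash [18], and feasible variants were developed in [3]. Augustino and Terlaky [4, Theorem 8 and Corollary 2] treat SCO. From a point near the central path, and up to polylogarithmic factors, their method uses

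$$\sqrt r\,(m+n)\kappa\ \text{ QRAM accesses}\qquad\text{and}\qquad \sqrt r\,\big(mn+(m+n)^\omega\big)\ \text{ arithmetic operations}.\tag{1}$$

Here $\kappa$ bounds the condition numbers of the Newton systems. Later methods based on iterative refinement [20, 25] also depend polynomially on a condition number. The method of Apers and Gribling [2] does not, but it gives a speedup only for LO with $m\ll n$.

For $m=\Theta(n)$, classical methods have reached the current cost of matrix multiplication for LO [9], SOCO [30] and SDO [14]. The current exponent is $9/4$ [22]. Jiang, Kyng and Zöcklein [15] recently obtained $n^{\omega+o(1)}$ for LO whatever the true exponent is. Faster methods exist when $m$ is much smaller than $n$ [7, 26, 28].

When $m=\Theta(n)$, these bounds gain nothing from sparsity, although the conjugate gradient method solves one sparse Newton system of LO in $\mathcal O(n^2)$ exact operations. Sparse inversion algorithms [8, 11] could be inserted into [15], but they remain superquadratic with the known matrix multiplication algorithms.

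Theorem 2 below removes $\kappa$ and the iteration factor $\sqrt r$ from (1), and it takes sparse problems below the known cost of matrix multiplication. The table gives the total cost per bit of accuracy, without logarithmic factors, when $m=\Theta(n)$ and $A$ has $\mathrm{nnz}(A)=\mathcal O(n)$ nonzero entries.

| Problem | Bound (1) | Previous bound without $\kappa$ | This article |
|---|---|---|---|
| LO, SOCO | $\sqrt r\,(n\kappa+n^\omega)$ | $n^\omega\approx n^{2.25}$ | $n^2$, classical |
| SDO | $\sqrt r\,(r^2\kappa+r^{2\omega})$ | $r^{2\omega}\approx r^{4.5}$ | $r^{2+\omega}\approx r^{4.25}$, quantum |
| Any symmetric cone | $\sqrt r\,(n\kappa+n^\omega)$ | none below $n^\omega$ | $n^{1+\omega/2}+n^{13/6}$, quantum |

For general sparsity, the bound for LO and SOCO is $\widetilde{\mathcal O}(m\cdot\mathrm{nnz}(A)+n^2)$, and fast matrix multiplication is not used. For dense data, a classical variant costs $\widetilde{\mathcal O}(n^\omega)$ on every symmetric cone. That variant uses no QRAM and saves the factor $\sqrt r$ in (1).

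Three restrictions apply.

- Operations are counted in exact real arithmetic. The sparse bounds rely on this essentially, through the Lanczos process, and no bound on bit complexity is claimed.
- The specialized methods for $m\ll n$ are not improved upon, and methods that depend on a condition number can be faster on well-conditioned instances.
- The comparison is with known algorithms. No separation of quantum from classical computation is proved.

The closest earlier work is [15]. From it comes the plan of reducing the gap by a constant factor, by solving a nonlinear equation in one fixed projection with randomized coordinate mirror descent. That method forms the projection explicitly, which is its $n^\omega$ step. The method below needs only an orthonormal basis for the range of the projection, and a three-term recurrence supplies such a basis from $m$ sparse products. The exponential parametrization of complementary pairs is taken from Permenter [24].

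Section "Preliminaries" fixes the cost model and collects the tools. Section "Long-Step IPMs for Optimization over Symmetric Cones" reduces (P)–(D) to a recentering task. Section "Technical Results" studies a stochastic iteration for that task, and section "A QIPM for Optimization over Symmetric Cones" proves its convergence and bounds its cost.

## Preliminaries

### Notation and Cost Model

Throughout, $\ell=\lceil C_0\log(2n)\rceil$ for a sufficiently large absolute constant $C_0$. The notation $\widetilde{\mathcal O}$ hides powers of $\ell$ only. The number $\omega\in(2,5/2]$ is any exponent for which $d\times d$ matrices can be multiplied in $\mathcal O(d^\omega)$ operations. By [22], it may be taken arbitrarily close to $9/4$.

Write $\mathcal J=\mathcal J_1\oplus\dots\oplus\mathcal J_N$, where the *block* $\mathcal J_j$ is simple, of dimension $n_j$ and rank $r_j$. Real arithmetic, comparisons and random bits have unit cost. As in the computation of scaling points in [4], spectral functions are treated as exact. A product, square root, inverse, exponential or spectral decomposition in $\mathcal J_j$ is charged $\widetilde{\mathcal O}(n_jr_j^{\omega-2})$ operations. Put

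$$\mathcal C_{\mathcal J}=\sum_j n_jr_j^{\omega-2}=\mathcal O(n^{\omega/2}).$$

Let $\mathcal C_A$ be the cost of one product with $A$ and one with $A^\top$, so that $\mathcal C_A=\mathcal O(\mathrm{nnz}(A)+n)$.

### Euclidean Jordan Algebras

The standard facts used here are found in [12]. The identity is $e$, multiplication by $a$ is $L(a)$, and $Q_a=2L(a)^2-L(a^2)$. The relation $a\succeq a'$ means $a-a'\in\mathcal K$. Define

$$w_j=\frac{n_j}{r_j}\ \ge\ \frac{r_j+1}{2},\qquad \langle a,a'\rangle=\sum_j w_j\operatorname{tr}(a_j\circ a'_j).$$

These are the weights of the universal barrier [13]. A problem stated with the trace inner product is converted by dividing block $j$ of $c$, of $s$ and of each row of $A$ by $w_j$. Feasibility, sparsity and the duality gap are unaffected.

The induced norm is $\|\cdot\|$, and $\|a\|_\infty$ is the largest absolute eigenvalue of $a$. Coordinates refer to the standard bases of the blocks, rescaled to an orthonormal basis $f_1,\dots,f_n$. One has $\|e\|^2=n$ and $\|a\|_\infty\le\|a\|\le\sqrt n\|a\|_\infty$. Self-duality of $\mathcal K$ gives

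$$|\langle h,a\rangle|\le\langle h,e\rangle\,\|a\|_\infty\qquad\text{for }h\succeq0.\tag{2}$$

The potential used below is $\Phi(\theta)=\langle e,\cosh\theta\rangle\ge n$. Its gradient is $\sinh\theta$, and (2) implies

$$|\langle\sinh\theta,a\rangle|\le\Phi(\theta)\|a\|_\infty.\tag{3}$$

**Lemma 1** *Let $\theta,\theta'\in\mathcal J$ and $\Delta=\theta'-\theta$.*

*(a) For $\psi\in\{\sinh,\cosh\}$, $\ \|\psi(\theta')-\psi(\theta)\|^2\le\frac12\langle\cosh^2\theta+\cosh^2\theta',\Delta^2\rangle$.*

*(b) If $\|\Delta\|_\infty\le1$, then $\Phi(\theta')\le\Phi(\theta)+\langle\sinh\theta,\Delta\rangle+2\|\Delta\|_\infty^2\Phi(\theta)$.*

***Proof*** Take spectral decompositions $\theta=\sum\alpha_ip_i$ and $\theta'=\sum\beta_kq_k$, and put $\pi_{ik}=\langle p_i,q_k\rangle\ge0$. For real functions $\varphi,\psi$, expanding and using associativity of the inner product gives

$$\langle\varphi(\theta')-\varphi(\theta),\psi(\theta')-\psi(\theta)\rangle=\sum_{i,k}(\varphi(\beta_k)-\varphi(\alpha_i))(\psi(\beta_k)-\psi(\alpha_i))\pi_{ik},$$

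$$\langle\varphi(\theta),\Delta^2\rangle=\sum_{i,k}\varphi(\alpha_i)(\beta_k-\alpha_i)^2\pi_{ik}.$$

The second identity also holds with $\theta$ and $\theta'$ exchanged. For $\psi\in\{\sinh,\cosh\}$, the bound $|\psi'|\le\cosh$ and convexity of $\cosh$ give

$$|\psi(\beta)-\psi(\alpha)|\le\tfrac12|\beta-\alpha|(\cosh\alpha+\cosh\beta).$$

Squaring and summing against $\pi_{ik}$ proves (a).

The same argument gives $\langle\sinh\theta'-\sinh\theta,\Delta\rangle\le\frac12\langle\cosh\theta+\cosh\theta',\Delta^2\rangle$. Applied to nearby points of the segment, this shows that $\phi(t)=\Phi(\theta+t\Delta)$ satisfies $\phi''\le\|\Delta\|_\infty^2\phi$. By (3), $|\phi'|\le\phi$, so $\phi\le3\phi(0)$ on $[0,1]$. Taylor's theorem yields (b). □

**Lemma 2** *(a) Let $u_1,\dots,u_d\in\mathcal J$ be orthonormal, and let $\varepsilon_i\in[-1,1]$ be independent with mean zero. Then $\|\sum\varepsilon_iu_i\|_\infty\le\sqrt\ell$, except with probability at most $2n\exp(-\ell/8)$.*

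*(b) Bounded martingale differences $X_t\in\mathcal J$ satisfy $\mathbb E\|\sum X_t\|_\infty^2\le\ell\sum\mathbb E\|X_t\|_\infty^2$.*

***Proof*** The Peirce decomposition shows that $L(a)$ has operator norm $\|a\|_\infty$ and that $L(a)^2\preceq L(a^2)$. By [12, Proposition III.4.2], $\operatorname{Tr}L(a)=\langle e,a\rangle$. For an orthonormal basis, $\langle\sum u_i^2,a\rangle=\operatorname{Tr}L(a)$ for all $a$, so $\sum u_i^2=e$. Every orthonormal family therefore satisfies $\sum L(u_i)^2\preceq I$. The matrix Hoeffding inequality [29] then bounds the probability of $\|\sum\varepsilon_iL(u_i)\|\ge t$ by $2n\exp(-t^2/8)$. This proves (a).

For $p\ge2$, the Schatten norm obeys [5]

$$\|Y+Z\|_p^2+\|Y-Z\|_p^2\le2\|Y\|_p^2+2(p-1)\|Z\|_p^2.$$

If $\mathbb E[Z\mid Y]=0$, Jensen's inequality gives $\mathbb E\|Y-Z\|_p^2\ge\mathbb E\|Y\|_p^2$. Hence $\mathbb E\|Y+Z\|_p^2\le\mathbb E\|Y\|_p^2+2(p-1)\mathbb E\|Z\|_p^2$. Iterate this for the matrices $L(X_t)$ with $p=2+\log n$. Since $2(p-1)n^{2/p}\le\ell$, (b) follows. □

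### Estimating Inner Products with a Quantum Computer

The QRAM is classical-write and quantum-read. A vector of length $d\le n$ can be *stored* in $\widetilde{\mathcal O}(d)$ operations. Its normalized state can afterwards be prepared to error $\exp(-C\ell)$, for any fixed $C$, with $\widetilde{\mathcal O}(1)$ accesses and gates [17]. Only words of $\mathcal O(\ell)$ bits enter the QRAM.

The next lemma removes the bias of amplitude estimation by a multilevel device, as in [27].

**Lemma 3** *Let $q$ and $p_1,\dots,p_d$ be stored, with $d\le n$ and $\|p_i\|\le1$. Given $\alpha\in\mathbb R^d$ and $\sigma>0$, put $a=\sum\alpha_i\langle p_i,q\rangle$ and $S=\|\alpha\|_1\|q\|$, and assume $S\le\sigma\exp(\ell)$. After $\widetilde{\mathcal O}(d)$ operations, a quantum procedure of expected cost $\widetilde{\mathcal O}(1+S/\sigma)$ returns a number which, except with probability $\exp(-\ell)$, equals a random variable $\hat a$ satisfying*

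$$|\hat a-a|\le\sigma,\qquad|\mathbb E\hat a-a|\le2^{-\ell}\sigma.$$

***Proof*** Let $S'=\|q\|\sum|\alpha_i|\|p_i\|\le S$. If $S'=0$, return zero. Otherwise put $\pi_i=|\alpha_i|\|p_i\|\|q\|/S'$. The states

$$\sum_i\sqrt{\pi_i}\,|i\rangle|q\rangle\qquad\text{and}\qquad\sum_i\operatorname{sign}(\alpha_i)\sqrt{\pi_i}\,|i\rangle|p_i\rangle$$

have inner product $a/S'$. For $0\le k\le\ell$, set $\sigma_k=2^{-k}\sigma/(3\ell+1)$. The Hadamard test, amplitude estimation [6] and a median give an estimate $a_k$ with error at most $\sigma_k$. It costs $\widetilde{\mathcal O}(1+S/\sigma_k)$ and fails with probability at most $\exp(-2\ell)$. In defining $\hat a$, replace each failed estimate by $a$.

Let $a_k'$ be independent copies of $a_k$, and let $I_k$ be independent Bernoulli variables of mean $2^{-k}$. Take

$$\hat a=a_0+\sum_{k=1}^{\ell}I_k2^k(a_k-a'_{k-1}),$$

computing the $k$th term only when $I_k=1$. Each term of the sum is at most $3\sigma/(3\ell+1)$ in absolute value and has expected cost $\widetilde{\mathcal O}(1+S/\sigma)$. The expectation telescopes to $\mathbb Ea_\ell$. □

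## Long-Step IPMs for Optimization over Symmetric Cones

### A Wide Neighborhood of the Central Path

A pair $(x,s)$ is *strictly feasible* if $x,s\in\operatorname{int}\mathcal K$, $Ax=b$ and $c-s\in\operatorname{range}A^\top$. Let $\mathcal N(\mu)$ consist of the strictly feasible pairs with

$$s\succeq\mu x^{-1},\qquad\langle x,s\rangle\le2n\mu.$$

A *long step with target $\mu$* returns a pair in $\mathcal N(\mu)$, given a strictly feasible pair with

$$s\succeq\tfrac12\mu x^{-1},\qquad\langle x,s\rangle\le5n\mu.\tag{4}$$

Let a strictly feasible pair $(x^0,s^0)$ be given. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $Q_{(x^0)^{1/2}}s^0$, and put

$$\Theta=\lambda_+/\lambda_-,\qquad\Lambda=\log(2+\Theta)+\log\big(2+\langle x^0,s^0\rangle/\epsilon\big).$$

The starting point assumed in [4] has eigenvalue ratio at most $2$ before the division by the weights. It therefore has $\Theta\le2n$.

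**Algorithm 1** Long-step method for SCO problems

1. Set $c^{(0)}=\lambda_-(x^0)^{-1}$ and $(x,s)=(x^0,c^{(0)})$.
2. For $i=1,\dots,1+\lceil\log_2\Theta\rceil$:
   - set $c^{(i)}=c^{(0)}+\min\{1,2^{i-1}/\Theta\}(s^0-c^{(0)})$;
   - set $s\leftarrow s+c^{(i)}-c^{(i-1)}$;
   - take a long step with target $\mu=\langle x^0,c^{(i)}\rangle/n$ for the problem with cost $c^{(i)}$.
3. While $2n\mu>\epsilon$, halve $\mu$ and take a long step with target $\mu$.
4. Solve $AA^\top y=A(c-s)$ and return $(x,y,s)$.

**Lemma 4** *Algorithm 1 takes $\mathcal O(\Lambda)$ long steps, and (4) holds before each. Its output is strictly feasible, with duality gap at most $\epsilon$.*

***Proof*** From $c^{(0)}\preceq s^0\preceq\Theta c^{(0)}$ it follows that $c^{(i-1)}\preceq c^{(i)}\preceq2c^{(i-1)}$. Thus $\mu_i=\langle x^0,c^{(i)}\rangle/n$ satisfies $\mu_{i-1}\le\mu_i\le2\mu_{i-1}$. The first pair lies in $\mathcal N(\mu_0)$ for the cost $c^{(0)}$.

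Suppose $(x,s)\in\mathcal N(\mu_{i-1})$ for the cost $c^{(i-1)}$. The orthogonality $\langle x-x^0,s-c^{(i-1)}\rangle=0$ gives

$$\langle x,c^{(i-1)}\rangle\le\langle x,s\rangle+\langle x^0,c^{(i-1)}\rangle\le3n\mu_{i-1}.$$

The shift in step 2 increases $s$ in the cone order and increases the gap by at most $\langle x,c^{(i-1)}\rangle$. Hence (4) holds with target $\mu_i$.

The last cost vector is $s^0$, which defines the same dual slacks as $c$. In step 3, every pair in $\mathcal N(2\mu)$ satisfies (4). The remaining claims are immediate. □

### Scaling and the Residual Map

Assume (4), and take the Nesterov–Todd scaling [21]

$$p=\big(Q_{x^{1/2}}(Q_{x^{1/2}}s)^{-1/2}\big)^{-1/2}.$$

Transform primal points by $Q_p/\sqrt{5\mu}$ and dual slacks by $Q_{p^{-1}}/\sqrt{5\mu}$. Both $x$ and $s$ are mapped to one element $v$. Since $(Q_px)^{-1}=Q_{p^{-1}}x^{-1}$, condition (4) gives $v\succeq v^{-1}/10$, and so

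$$v\succeq e/4,\qquad\|v\|^2\le n.\tag{5}$$

Let $\bar A=AQ_{p^{-1}}$, and let $P$ be the orthogonal projection onto $\operatorname{range}\bar A^\top$. In the scaled variables, the long step must find $x^+,s^+\in\operatorname{int}\mathcal K$ with

$$P(x^+-v)=0,\quad(I-P)(s^+-v)=0,\quad s^+\succeq\tfrac15(x^+)^{-1},\quad\langle x^+,s^+\rangle\le\tfrac25n.\tag{6}$$

For $\theta\in\mathcal J$, define $x(\theta)=\frac12\exp\theta$, $s(\theta)=\frac12\exp(-\theta)$ and

$$F(\theta)=P(x(\theta)-v)-(I-P)(s(\theta)-v)=P(\cosh\theta-2v)+v-s(\theta),\tag{7}$$

$$G(\theta)=\langle v,\cosh\theta\rangle-\|v\|^2-n/4.$$

By (5), $G\ge-n$. The next lemma shows that constant accuracy on average suffices for an exactly feasible step.

**Lemma 5** *Let $\bar x,\bar s,\bar F,\bar G$ be the averages of $x(\theta),s(\theta),F(\theta),G(\theta)$ over a finite list of points. Suppose*

$$\|\bar F\|_\infty\le1/80,\qquad\bar G\le n/12.\tag{8}$$

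*Then (6) holds for $x^+=\frac{19}{20}(\bar x-\bar F)+\frac1{20}v$ and $s^+=\frac{19}{20}(\bar s+\bar F)+\frac1{20}v$.*

***Proof*** The two linear equations follow from (7). They imply $\langle x^+-v,s^+-v\rangle=0$, so

$$\langle x^+,s^+\rangle=\langle v,x^++s^+\rangle-\|v\|^2=\tfrac{19}{20}\big(\bar G+\tfrac n4\big)+\tfrac1{20}\|v\|^2\le\tfrac25n.$$

By (5) and (8), $x^+\succeq\frac{19}{20}\bar x$ and $s^+\succeq\frac{19}{20}\bar s$. In particular, both are interior points.

Every $a\in\mathcal J$ and $z\in\operatorname{int}\mathcal K$ satisfy $z^{-1}\succeq2a-Q_az$, because $Q_{z^{1/2}}$ maps the difference to $(e-Q_{z^{1/2}}a)^2$. Choose $a=\frac{19}{20}(x^+)^{-1}$, so that $\bar x\preceq a^{-1}$. Averaging over the points $z=x(\theta)$ gives

$$4\bar s\succeq2a-Q_a\bar x\succeq2a-Q_aa^{-1}=a.$$

Hence $s^+\succeq\frac14(\frac{19}{20})^2(x^+)^{-1}\succeq\frac15(x^+)^{-1}$. □

## Technical Results

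A list satisfying (8) is generated by moving along random directions from a fixed pool. The pool comes from the randomized Hadamard transform [1].

Let $\mathsf H$ be the $\pm1$ Walsh–Hadamard matrix of order $n'\in[n,2n)$. Choose independent random signs $\varepsilon_1,\dots,\varepsilon_n$. The pool consists of the $n'$ elements $\sum_{k\le n}\mathsf H_{ik}\varepsilon_kf_k$. For a uniformly drawn member $g$,

$$\mathbb E\,\langle g,a\rangle g=a,\qquad\mathbb E\,\langle g,a\rangle^2=\|a\|^2.\tag{9}$$

Block $j$ of each member has squared norm $n_j$. By Lemma 2(a), all members satisfy $\|g\|_\infty\le\sqrt\ell$, except with probability $4n^2\exp(-\ell/8)$. A pool with this property is fixed up to and including Theorem 1.

Set

$$\eta=\frac1{\ell^4n},\qquad T=\ell^5n,\qquad B=\frac1{\eta\sqrt\ell},\qquad\Phi_{\max}=\ell^2n.$$

Start from $\theta_0=0$. At step $t$, the method holds a possibly outdated copy $\tilde\theta_t$ of $\theta_t$. Write $F_t=F(\tilde\theta_t)$, $G_t=G(\tilde\theta_t)$ and $V_t=\|F_t\|^2+n$. It draws $g_t$ from the pool, obtains an estimate $\gamma_t$ of $\langle g_t,F_t\rangle$, and sets

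$$\theta_{t+1}=\theta_t-\eta\bar\gamma_tg_t,\qquad\bar\gamma_t=\max\{-B,\min\{B,\gamma_t\}\}.\tag{10}$$

Let $\tau$ be the first $t\le T$ with $\Phi(\theta_t)>\Phi_{\max}$, or $T$ if there is none. This stopping time is used only in the analysis. Let $\mathbb E_t$ denote expectation conditional on everything that precedes the draw of $g_t$. Two error conditions are imposed:

$$\|\mathbb E_t[\gamma_tg_t]-F_t\|_\infty\le\ell^{-3}\quad\text{and}\quad\mathbb E_t\gamma_t^2\le4V_t\qquad(t<\tau),\tag{E1}$$

$$\mathbb E\sum_{t<\tau}\|\sinh\theta_t-\sinh\tilde\theta_t\|^2\le\frac1\ell\,\mathbb E\sum_{t<\tau}V_t.\tag{E2}$$

Put $d_t=\mathbb E_t[\bar\gamma_tg_t]$. Let $X_t=\eta(\bar\gamma_tg_t-d_t)$ for $t<\tau$, and $X_t=0$ otherwise. The $X_t$ are martingale differences.

**Lemma 6** *Under (E1), for $t<\tau$,*

$$\|d_t\|^2\le4V_t,\qquad\|d_t-F_t\|_\infty\le\ell^{-3}+\eta\ell V_t,\qquad\mathbb E_t\|X_t\|_\infty^2\le16\eta^2\ell V_t.$$

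***Proof*** By (9) and Cauchy–Schwarz, $\langle d_t,a\rangle\le(\mathbb E_t\gamma_t^2)^{1/2}\|a\|$ for every $a$. This gives the first bound. The second follows from $|\gamma_t-\bar\gamma_t|\le\gamma_t^2/(4B)$ and $\|g_t\|_\infty\le\sqrt\ell$. The third follows from $\|X_t\|_\infty\le\eta\sqrt\ell\,(|\gamma_t|+\mathbb E_t|\gamma_t|)$. □

Identity (11) below plays the part of the co-coercivity inequality in [15].

**Lemma 7** *Under (E1), for $t<\tau$,*

$$\mathbb E_t\Phi(\theta_{t+1})-\Phi(\theta_t)\le\eta\Big(-\tfrac12\|F_t\|^2-G_t+\tfrac12\|\sinh\theta_t-\sinh\tilde\theta_t\|^2+\tfrac{10}{\ell}V_t\Big).$$

***Proof*** For any $\theta$, let $a=x(\theta)-v$ and $a'=s(\theta)-v$. Then $a-a'=\sinh\theta$ and $\langle a,a'\rangle=-G(\theta)$. Therefore

$$\langle\sinh\theta,F(\theta)\rangle=\|Pa\|^2+\|(I-P)a'\|^2-\langle a,a'\rangle=\|F(\theta)\|^2+G(\theta).\tag{11}$$

The step (10) has spectral norm at most $1$, and $\Phi_{\max}\eta\ell=1/\ell$. Lemma 1(b) thus gives

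$$\mathbb E_t\Phi(\theta_{t+1})-\Phi(\theta_t)\le-\eta\langle\sinh\theta_t,d_t\rangle+8\eta V_t/\ell.$$

By (3) and Lemma 6, replacing $d_t$ with $F_t$ changes the inner product by at most $\Phi_{\max}(\ell^{-3}+\eta\ell V_t)\le2V_t/\ell$. Next, replacing $\sinh\theta_t$ with $\sinh\tilde\theta_t$ changes it by at most $\frac12\|F_t\|^2+\frac12\|\sinh\theta_t-\sinh\tilde\theta_t\|^2$. It remains to apply (11) at $\tilde\theta_t$. □

Blocks of large weight move slowly, so their copies can be refreshed rarely. A subscript $\mathcal B$ denotes restriction to a set $\mathcal B$ of blocks.

**Lemma 8** *Assume (E1), and let $k\ge1$ be an integer with $w_j\ge k$ for all $j\in\mathcal B$. For fixed $t'\le t\le t'+k$ and $\psi\in\{\sinh,\cosh\}$,*

$$\mathbb E\big[\mathbf 1_{t<\tau}\|\psi(\theta_t)_{\mathcal B}-\psi(\theta_{t'})_{\mathcal B}\|^2\big]\le\frac{\mathbb EW}{\ell k},\qquad W=\sum_{t'\le i<\min\{t'+k,\tau\}}V_i.$$

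***Proof*** Let $H=\frac12(\cosh^2\theta_t+\cosh^2\theta_{t'})_{\mathcal B}$. When $t<\tau$, both potentials are at most $\Phi_{\max}$. The eigenvalues of both hyperbolic cosines on $\mathcal B$ are then at most $\Phi_{\max}/k$. Hence

$$\|H\|_\infty\le\Phi_{\max}^2/k^2,\qquad\langle H,e\rangle\le\Phi_{\max}^2/k.$$

On this event $\theta_{t'}-\theta_t=\Delta_1+\Delta_2$, where $\Delta_1=\eta\sum d_i$ and $\Delta_2=\sum X_i$, both sums running over $t'\le i<\min\{t,\tau\}$. Lemmas 6 and 2(b) give

$$\|\Delta_1\|^2\le4\eta^2kW,\qquad\mathbb E\|\Delta_2\|_\infty^2\le16\eta^2\ell^2\,\mathbb EW.$$

Now use Lemma 1(a), the inequality $(\Delta_1+\Delta_2)^2\preceq2\Delta_1^2+2\Delta_2^2$, and (2). The expectation in the statement is at most

$$\frac{(\eta\Phi_{\max})^2}{k}(8+32\ell^2)\,\mathbb EW\le\frac{40\,\mathbb EW}{\ell^2k}\le\frac{\mathbb EW}{\ell k}.\qquad\square$$

## A QIPM for Optimization over Symmetric Cones

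Algorithm 2 performs one long step. Its result is tested classically, so an estimation failure can cause a repetition but never an incorrect output.

**Algorithm 2** One long step

1. Compute $p$, $v$ and a representation of $P$.
2. Draw a pool and run (10) for $t=0,\dots,T-1$. Abandon the run if it exceeds its cost budget.
3. Average $x(\tilde\theta_t)$ and $s(\tilde\theta_t)$ over the run. Compute $\bar F=P(\bar x+\bar s-2v)+v-\bar s$ and $\bar G$ exactly.
4. If the run was completed and (8) holds, form the pair of Lemma 5, undo the scaling and return it. Otherwise go to step 2.

### Convergence

**Theorem 1** *Under (E1) and (E2),*

$$\mathbb E\sum_{t<\tau}V_t\le6nT.\tag{12}$$

*Moreover, with probability at least $1/15$, $\tau=T$ and (8) holds.*

***Proof*** Sum Lemma 7 over $t<\tau$, take expectations and use (E2). Since $11/\ell\le1/4$ and $\eta T=\ell$,

$$\mathbb E[\Phi(\theta_\tau)-n]+\frac\eta4\,\mathbb E\sum_{t<\tau}\|F_t\|^2+\eta\,\mathbb E\sum_{t<\tau}(G_t+n)\le(\ell+11)n.$$

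All three random quantities on the left are nonnegative. The second gives (12). Markov's inequality applied to the other two gives

$$\Pr[\Phi(\theta_\tau)>\Phi_{\max}]\le\frac2\ell,\qquad\Pr\Big[\sum_{t<\tau}(G_t+n)>\frac{13}{12}nT\Big]\le\frac{12}{13}\Big(1+\frac{11}\ell\Big).$$

To control $\bar F$, sum (10):

$$\eta\sum_{t<\tau}F_t=-\theta_\tau-R,\qquad R=\sum_{t<\tau}X_t+\eta\sum_{t<\tau}(d_t-F_t).$$

Lemmas 2(b) and 6, together with (12), yield

$$\mathbb E\Big\|\sum_{t<\tau} X_t\Big\|_\infty^2\le\frac{96}\ell,\qquad\eta\,\mathbb E\sum_{t<\tau}\|d_t-F_t\|_\infty\le\frac7{\ell^2}.$$

Thus $\Pr[\|R\|_\infty>1]=\mathcal O(\ell^{-1/2})$.

With probability at least $1/13-\mathcal O(\ell^{-1/2})\ge1/15$, none of these three exceptional events occurs. In that case $\tau=T$, $\bar G\le n/12$ and $\|\theta_T\|_\infty\le\log(2\Phi_{\max})$. Consequently

$$\|\bar F\|_\infty\le\frac{1+\log(2\ell^2n)}{\ell}\le\frac1{80}$$

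when $C_0$ is large enough. □

### Implementing the Projection

The projection is represented as $P=UU^\top$, and the product is never formed. The construction combines the Lanczos process [19] with Wiedemann's random diagonal scaling [31].

**Proposition 1** *A matrix $U\in\mathbb R^{n\times m}$ whose columns are an orthonormal basis of $\operatorname{range}\bar A^\top$ can be computed in $\widetilde{\mathcal O}(m(\mathcal C_A+\mathcal C_{\mathcal J}))$ expected operations.*

***Proof*** The matrix $M=\bar A\bar A^\top$ is positive definite. First, some positive diagonal $D$ gives $DM$ distinct eigenvalues. To see this, use induction to choose $D_{11},\dots,D_{m-1,m-1}$ for the leading principal submatrix. With $D_{mm}=0$, the spectrum of $DM$ consists of $m-1$ distinct positive numbers and zero. It stays simple for small $D_{mm}>0$.

For this $D$, the matrix $DM$ has a cyclic vector. Hence

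$$\det[z,\ DMz,\ \dots,\ (DM)^{m-1}z]$$

is a nonzero polynomial, of degree at most $m^2$, in the entries of $z$ and the diagonal of $D$. Draw these entries uniformly from $\{1,\dots,2m^2\}$. By the Schwartz–Zippel lemma, the determinant is nonzero with probability at least $1/2$.

Let $Y=\bar A^\top D\bar A$. Since $Y^i\bar A^\top z=\bar A^\top(DM)^iz$, the first $m$ Krylov vectors of $Y$ from $\bar A^\top z$ then span $\operatorname{range}\bar A^\top$. Put $u_0=0$ and $u_1=\bar A^\top z/\|\bar A^\top z\|$, and obtain $u_{i+1}$ by normalizing

$$Yu_i-\langle u_i,Yu_i\rangle u_i-\langle u_{i-1},Yu_i\rangle u_{i-1}.$$

For $k<i-1$, symmetry gives $\langle u_k,Yu_i\rangle=\langle Yu_k,u_i\rangle=0$. The vectors $u_i$ are therefore orthonormal. Each costs $\widetilde{\mathcal O}(\mathcal C_A+\mathcal C_{\mathcal J})$. If a zero vector appears before $m$ vectors have been produced, the draw is repeated. □

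Call block $j$ *small* if $r_j\le n^{1/3}$, and *large* otherwise. Define

$$\chi=1+\max_j\min\Big\{\sqrt{r_j},\ \frac{\sqrt n}{r_j}\Big\}\le1+n^{1/6}.$$

Thus $\sqrt{r_j}\le\chi$ on small blocks and $\sqrt n/r_j\le\chi$ on large blocks.

**Proposition 2** *Given $U$, steps 2–4 of Algorithm 2, including repetitions, can be carried out with $\widetilde{\mathcal O}(\chi n^2)$ expected QRAM accesses, gates and arithmetic operations.*

***Proof*** Compute $U^\top v$, and compute $U^\top g$ for every $g$ in the pool by $m$ fast Hadamard transforms. Store these vectors and the rows and columns of $U$. This costs $\widetilde{\mathcal O}(mn)$.

Let $\mathcal S$ and $\mathcal B$ be the sets of small and large blocks. If $\mathcal B$ is empty, everything concerning it is omitted. Otherwise let $k=\lfloor\min_{j\in\mathcal B}w_j\rfloor$. Since $\lfloor w_j\rfloor\ge r_j/2$,

$$T/k=\widetilde{\mathcal O}(\chi\sqrt n).\tag{13}$$

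Let $\tilde\theta_t$ equal $\theta_t$ on $\mathcal S$ and $\theta_{k\lfloor t/k\rfloor}$ on $\mathcal B$.

*Large blocks.* Put $h^{(i)}=(\cosh\theta_{ik})_{\mathcal B}$. Estimates $\beta_i$ of $U^\top h^{(i)}$ are maintained by dyadic partial sums, as in [10]. The vector $\beta_0$ is computed exactly. For $i\ge1$, let $i^-$ be $i$ with its lowest nonzero binary digit cleared. Obtain $\beta_i$ by adding to $\beta_{i^-}$ an estimate of $U^\top(h^{(i)}-h^{(i^-)})$. Its $m$ coordinates are estimated independently by Lemma 3, with $d=1$ and $\sigma=\ell^{-5}$.

Let $\delta\in\mathbb R^m$ be the error of one such estimate. Lemma 2(a), applied to $(\delta-\mathbb E\delta)/(2\sigma)$, shows that $\|U\delta\|_\infty\le3\sigma\sqrt\ell$ except with probability $2n\exp(-\ell/8)$.

The analysis is carried out for an ideal run. In it, the pool has the required norm bound, Lemma 3 always returns $\hat a$, and an estimate violating the last inequality is replaced by the exact value. A union bound shows that, with probability at least $0.999$, the actual and ideal runs agree in all steps $t<\tau$.

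Each $\beta_i$ contains at most $\ell$ estimates. Hence $\xi_i=U\beta_i-Ph^{(i)}$ satisfies

$$\|\xi_i\|_\infty\le3\ell^{-7/2}\le\tfrac12\ell^{-3}.$$

*Small blocks.* At step $t$, with $i=\lfloor t/k\rfloor$, let $\hat a_t$ estimate

$$\langle U^\top g_t,\ U^\top(\cosh\theta_t)_{\mathcal S}\rangle.$$

Lemma 3 is used with the rows of $U$, the vector $q=U^\top g_t$, the coefficients $\alpha=(\cosh\theta_t)_{\mathcal S}$ and $\sigma=\sqrt n$. For $h\succeq0$ in block $j$, the coordinates satisfy

$$\|h\|_1\le\sqrt{n_jw_j}\operatorname{tr}h=\sqrt{r_j}\,\langle e,h\rangle.$$

Since $\|q\|\le\sqrt n$, it follows that $S/\sigma\le\chi\Phi_{\max}$ for $t<\tau$. The estimate therefore costs $\widetilde{\mathcal O}(\chi n)$.

*Error conditions.* Set

$$\gamma_t=\hat a_t+\langle U^\top g_t,\beta_i-2U^\top v\rangle+\langle g_t,v-s(\tilde\theta_t)\rangle.$$

By (7), $\gamma_t=\langle g_t,F_t+\xi_i\rangle+\zeta_t$. Here $|\zeta_t|\le\sqrt n$, and the mean of $\zeta_t$ given $g_t$ and the past is at most $2^{-\ell}\sqrt n$ in absolute value. From (9),

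$$\|\mathbb E_t[\gamma_tg_t]-F_t\|_\infty\le\tfrac12\ell^{-3}+2^{-\ell}\sqrt{n\ell}\le\ell^{-3},$$

$$\mathbb E_t\gamma_t^2\le3(\|F_t\|^2+\|\xi_i\|^2+n)\le4V_t.$$

This is (E1). Summing Lemma 8 over the $k$ steps of each window gives (E2), so Theorem 1 applies.

*Cost of the steps $t<\tau$.* Exponentials on small blocks cost $\widetilde{\mathcal O}(\chi n)$ per step, because $r_j^{\omega-2}\le\sqrt{r_j}$. Together with $\hat a_t$ and the vector operations, they cost $\widetilde{\mathcal O}(\chi n^2)$ in all. By (13), exponentials and storage on large blocks cost $\widetilde{\mathcal O}(\chi\sqrt n\,\mathcal C_{\mathcal J})=\widetilde{\mathcal O}(\chi n^2)$.

The vector $\beta_i$ costs $\widetilde{\mathcal O}(m(1+\|h^{(i)}-h^{(i^-)}\|))$. Lemma 8, (12) and Cauchy–Schwarz give

$$\mathbb E\sum_{i\ge1:\ ik<\tau}\|h^{(i)}-h^{(i-1)}\|\le\Big(\frac Tk\cdot\frac{6nT}{\ell k}\Big)^{1/2}\le\frac Tk\sqrt n.$$

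Each index lies in at most $\ell$ of the intervals $(i^-,i]$. By the triangle inequality and (13), all the $\beta_i$ together have expected cost $\widetilde{\mathcal O}(\chi mn)$.

Set the budget to 100 times the resulting bound on the expected cost. A run is also abandoned if the size assumption of Lemma 3 fails, which cannot happen before $\tau$. Each run succeeds with probability at least $1/15-0.01-0.001>1/20$. Step 3 and the test (8) cost $\widetilde{\mathcal O}(n^2)$. □

For blocks of bounded rank, the quantum estimates can be replaced by partial updating in the manner of Karmarkar [16].

**Proposition 3** *If $\max_jr_j=\mathcal O(1)$, then, given $U$, steps 2–4 of Algorithm 2 can be carried out classically in $\widetilde{\mathcal O}(n^2)$ expected operations.*

***Proof*** Start with $\tilde\theta_0=0$, and write $\lambda_j=\cosh\|\tilde\theta_j\|_\infty$ for the current copy of block $j$. After each step, refresh $\tilde\theta_j\leftarrow\theta_j$ in every block for which

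$$\lambda_j\|\theta_j-\tilde\theta_j\|^2>\ell^{-4}w_j.$$

Maintain $U^\top\cosh\tilde\theta$ exactly, at cost $\widetilde{\mathcal O}(mn_j)$ per refresh of block $j$. With the vectors $U^\top g$ precomputed, (7) gives $\gamma_t=\langle g_t,F_t\rangle$ exactly in $\mathcal O(n)$ operations. Thus (E1) holds.

After the refreshes, $\|\theta_j-\tilde\theta_j\|_\infty\le\ell^{-2}$ in every block. Hence $\lambda_j$ and $\|\cosh\theta_j\|_\infty$ agree within a factor of 2, and $\sum_jw_j\lambda_j\le2\Phi_{\max}$ for $t<\tau$. Lemma 1(a), applied blockwise, gives

$$\|\sinh\theta_t-\sinh\tilde\theta_t\|^2\le4\ell^{-4}\sum_jw_j\lambda_j\le8n/\ell^2.$$

This implies (E2).

Let $N_j$ count the refreshes of block $j$ up to time $\tau$. On an interval that ends in a refresh, $\lambda_j$ is constant and $\theta_j$ moves by more than $\ell^{-2}\sqrt{w_j/\lambda_j}$. Either the drift or the martingale part contributes half of this distance. With sums taken over the interval, it follows that

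$$w_j\le2\ell^2\eta\sum_t\sqrt{w_j\lambda_j}\,\|d_{t,j}\|+4\ell^4\lambda_j\Big\|\sum_tX_{t,j}\Big\|^2.$$

The endpoints of the interval are bounded stopping times, $\lambda_j$ is known at its start, and $\mathbb E_t\|X_{t,j}\|^2\le4\eta^2n_jV_t$. Sum over intervals and blocks, adding the nonnegative terms of the unfinished intervals on the right. Orthogonality of martingale differences gives

$$\mathbb E\sum_jw_jN_j\le\mathbb E\sum_{t<\tau}\sum_j\Big(2\ell^2\eta\sqrt{w_j\lambda_j}\,\|d_{t,j}\|+16\ell^4\eta^2\lambda_jn_jV_t\Big).$$

By Cauchy–Schwarz, Lemma 6 and $n_j=\mathcal O(w_j)$, the inner sum is $\mathcal O(\ell^3\eta V_t)$. By (12), the right side is $\mathcal O(\ell^4n)$. The refreshes therefore have expected cost $\widetilde{\mathcal O}(mn)$, and all other work costs $\widetilde{\mathcal O}(n^2)$. The budget argument of Proposition 2 completes the proof. □

### Running Time Analysis

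**Theorem 2** *Let $A$ be surjective, let a strictly feasible solution of (P)–(D) be given, and let $\epsilon>0$. Algorithms 1 and 2 return an exactly feasible solution with duality gap at most $\epsilon$ after $\mathcal O(\Lambda)$ long steps. In the exact-arithmetic model of section "Preliminaries", they can be implemented at each of the following expected costs.*

*(a) For every symmetric cone: $\widetilde{\mathcal O}(\Lambda\chi n^2)$ QRAM accesses and quantum gates, and*

$$\widetilde{\mathcal O}\big(\Lambda\,[\,m(\mathcal C_A+\mathcal C_{\mathcal J})+\chi n^2\,]\big)$$

*arithmetic operations.*

*(b) If all blocks have bounded rank: $\widetilde{\mathcal O}(\Lambda\,[\,m\,\mathcal C_A+n^2\,])$ arithmetic operations and no quantum computation.*

*(c) For every symmetric cone, with $A$ given explicitly: $\widetilde{\mathcal O}(\Lambda n^\omega)$ arithmetic operations and no quantum computation.*

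***Proof*** Correctness and the number of long steps follow from Lemmas 4 and 5. Scaling costs $\widetilde{\mathcal O}(\mathcal C_{\mathcal J})$ per long step. Propositions 1 and 2 give (a), and Propositions 1 and 3 give (b). In both cases, the conjugate gradient method recovers $y$ exactly in at most $m$ iterations, at cost $\mathcal O(m(\mathcal C_A+n))$.

For (c), form $P=\bar A^\top(\bar A\bar A^\top)^{-1}\bar A$ and all the vectors $Pg$ in $\widetilde{\mathcal O}(n^\omega)$ operations. Take $\tilde\theta_t=\theta_t$, and compute $\gamma_t=\langle g_t,F_t\rangle$ exactly from (7). Conditions (E1) and (E2) hold, so Theorem 1 applies. A run costs $\widetilde{\mathcal O}(n\,\mathcal C_{\mathcal J})=\widetilde{\mathcal O}(n^\omega)$, and one further inversion gives $y$. □

**Corollary 1** *Under the assumptions of Theorem 2, suppose $\mathrm{nnz}(A)=\mathcal O(n)$. The expected total cost is*

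- *$\widetilde{\mathcal O}(\Lambda n^2)$ for LO and SOCO, on a classical computer;*
- *$\widetilde{\mathcal O}(\Lambda r^{2+\omega})$ for SDO over $r\times r$ matrices, on a quantum computer with QRAM;*
- *$\widetilde{\mathcal O}(\Lambda(n^{1+\omega/2}+n^{13/6}))$ for every symmetric cone, on a quantum computer with QRAM.*

***Proof*** Half-lines have rank one, and Lorentz cones have rank two, so Theorem 2(b) gives the first bound. For SDO, $n=\Theta(r^2)$, $\chi=\mathcal O(1)$ and $\mathcal C_{\mathcal J}=\mathcal O(r^\omega)$. In general, $\chi\le1+n^{1/6}$ and $\mathcal C_{\mathcal J}=\mathcal O(n^{\omega/2})$. Theorem 2(a), with $m\le n$, gives the other two bounds. □

## Conclusion

Halving the duality gap of an SCO problem has been reduced to one orthonormal basis of the scaled row space and $\widetilde{\mathcal O}(\chi n^2)$ further quantum and classical work. No condition number of a Newton system enters, and feasibility is exact. For sparse data in exact arithmetic, the basis costs about as much as one complete conjugate gradient solve.

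Two questions are left open. The first is whether the sparse bounds have a counterpart in bit complexity. The Lanczos recurrence loses orthogonality under rounding, so ideas such as those of Peng and Vempala [23] appear necessary. The second is whether the factor $\chi$, which is largest for blocks of rank about $n^{1/3}$, can be removed.
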